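# Calibrating the Wasserstein Projection Test for Exact Fairness: An Iterated Logarithm in the Ajtai–Komlós–Tusnády Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fairness audit can be phrased as a projection: one measures how far the test data must be transported before a classifier becomes fair. For a three-class classifier that must be fair under every decision rule, this distance is the cost of a random matching in the plane. Only the leading term of that cost was known, which is too coarse to locate a critical value. We determine the next term. The length $M_N$ of the shortest matching between two samples of $N$ uniform points in the unit square satisfies
$$\mathbb E M_N=v_0\sqrt{N\big(\log N+2\theta\log\log N+O(1)\big)},\qquad -\tfrac14<\theta<-\tfrac18,$$
where $v_0$ and $\theta$ are given explicitly by a scalar differential equation. The same coefficient $\theta$ governs all smooth positive densities on bounded convex domains and all ratios of sample sizes. The expansion also holds in probability, so it locates the critical value of the test up to a bounded term.

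## 1. Introduction

Classifiers increasingly sort people into categories such as low, medium and high risk. The auditor of such a system usually sees its scores, but does not control the rule that later turns scores into decisions. A convincing audit should therefore cover all such rules at once.

Taskesen, Blanchet, Kuhn and Nguyen [19] proposed to test fairness by projecting the empirical distribution, in a Wasserstein distance, onto the distributions under which the classifier is fair. Their criterion equates mean scores across groups, and they stress that it is only a surrogate. Si, Murthy, Blanchet and Nguyen [17] used type-1 projections to treat one fixed decision rule. Both null hypotheses consist of finitely many constraints.

Fairness under all decision rules imposes infinitely many constraints. For a binary classifier, the projection is a one-dimensional transport problem with a classical limit theory [5]. For three classes it becomes the planar matching problem of Ajtai, Komlós and Tusnády [1]. The normalized statistic then diverges, and calibrating it requires every diverging term of its expansion.

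**Contributions.**

1. We find all diverging terms for the type-1 distance (Theorem 3.3). Besides the known term of order $\log n$ there is exactly one more, an explicit negative multiple of $\log\log n$. The remainder improves from $o(\log n)$ to $O(1)$.
2. We develop a renormalization scheme for the matching cost that is accurate to second order (Section 4). It treats the discrete samples directly and gives matching upper and lower bounds.

Section 2 introduces the fairness criterion and reviews the literature. Section 3 computes the projection and states the main theorem. Section 4 presents the renormalization scheme, and Section 5 discusses limitations. The proofs are in the Appendix.

## 2. Statistical Testing Framework for Exact Fairness and Literature Review

Let $X\in\mathbb R^d$ be the features, $A\in\{0,1\}$ the sensitive attribute and $Y\in\{0,1,2\}$ the label. We consider the logistic classifier
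$$s_\beta(x)=\operatorname{softmax}(0,\beta_1^\top x,\beta_2^\top x)$$
with $\beta_1,\beta_2$ linearly independent. It is an injective function of the orthogonal projection $\Pi x$ of $x$ onto their span, which we identify with $\mathbb R^2$.

**Definition 2.1** (Strong equal opportunity, cf. [13, 16]). The classifier satisfies strong equal opportunity relative to $\mathbb Q$ if the conditional law of $s_\beta(X)$ given $(A,Y)=(a,1)$ is the same for $a=0$ and $a=1$.

Writing $\mathcal F$ for the set of such distributions, we test $\mathcal H_0:\mathbb P\in\mathcal F$ against $\mathcal H_1:\mathbb P\notin\mathcal F$.

**Literature related to random matching.** Ajtai, Komlós and Tusnády [1] showed that $M_N$ has order $\sqrt{N\log N}$, and Talagrand [18, Research Problem 4.5.4] asked whether the normalized cost converges. Armegioiu, Goldman, Grotto and Trevisan [3] proved convergence on the torus for all power costs and found the underlying parabolic Monge–Ampère equation. Huang, Wang, Wu and Meng [14] treated the uniform law on the square. These two papers are the closest to ours. Both identify the leading term only.

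Finer results are available for the quadratic cost. The prediction of Caracciolo, Lucibello, Parisi and Sicuro [7] was proved to leading order in [2], with error $O(\log\log n)$ in [12], and with error $o(1)$ by Xu [20]. That expansion has no iterated logarithm. Feng and Mordant [10] found its null fluctuations on the torus. The survey [6] describes the general problem of null asymptotics.

We take the limiting equation, and the use of logarithmic scale as time, from [3]. Bounding a random convex problem by two cell problems is an idea from homogenization [9, 4], and scale-by-scale homogenization appears in [8]. Our correction term is the analogue of a two-loop term in renormalization group theory.

## 3. Testing Fairness for the Strong Equal Opportunity Criterion

### 3.1. Wasserstein Projection

Let $\mathbb W$ be the type-1 Wasserstein distance for the Euclidean norm. On triples $(x,a,y)$ we use the ground metric $|x-x'|+\infty|a-a'|+\infty|y-y'|$, as in [17, 19]. Let $\hat{\mathbb P}^N$ be the empirical distribution of $N$ test samples. Denote by $n_a\ge1$ the number of samples with $(A,Y)=(a,1)$, and by $\mu_a$ the empirical law of $\Pi X$ among them.

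**Proposition 3.1** (Matching reformulation). *We have*
$$\inf_{\mathbb Q\in\mathcal F}\mathbb W(\hat{\mathbb P}^N,\mathbb Q)=\frac{\min(n_0,n_1)}{N}\,\mathbb W(\mu_0,\mu_1).$$

Under $\mathcal H_0$ and conditionally on the counts, $\mu_0$ and $\mu_1$ are independent empirical measures of a common law.

### 3.2. Asymptotic Expansion

The constants come from the equation
$$r\kappa'=2\kappa(1-\kappa-P),\qquad P=2\pi r^2\sqrt\kappa,\qquad \kappa(0)=1.\tag{1}$$

**Lemma 3.2** (Profile). *Equation (1) has a unique smooth even solution. It satisfies $0<\kappa<1<\kappa+P<3$ for $r>0$, and $(\kappa,P)\to(0,3)$ as $r\to\infty$. Put*
$$v_1(r)=\exp\Big(-\int_r^\infty\frac{\kappa(s)}s\,ds\Big),\qquad h_1=\frac{\sqrt\kappa\,v_1}{4\pi r},\qquad v=rv_1+2h_1 .$$
*Then $v'=v_1$, $h_1\asymp(1+r)^{-3}$ and $1-v'\asymp(1+r)^{-4}$. The function $V(\tau,\xi)=\sqrt\tau\,v(|\xi|/\sqrt\tau)$ is smooth on $(0,\infty)\times\mathbb R^2$, has positive definite Hessian in $\xi$, exceeds $|\xi|$, and solves*
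$$\partial_\tau V=\gamma\sqrt{\det D^2V},\qquad V(0+,\xi)=|\xi|,\qquad\gamma=\frac1{4\pi}.\tag{2}$$

Define
$$v_0=v(0),\qquad b=-\frac P{16}-\frac{(1-\kappa)(\kappa+P-1)}{8P},\qquad \theta=\frac{\int_0^\infty b\,h_1\,r\,dr}{\int_0^\infty h_1\,r\,dr}.\tag{3}$$

**Theorem 3.3** (Second-order expansion). *Let $\Omega\subset\mathbb R^2$ be a bounded convex domain. Let $\rho$ be a probability density on $\Omega$ that extends to a smooth positive function near $\overline\Omega$. Let $\mu_0,\mu_1$ be the empirical measures of independent samples from $\rho$ of sizes $n_0,n_1$, where $n_0=\infty$ is allowed and means $\mu_0=\rho$. Put $n=(1/n_0+1/n_1)^{-1}$ and $I_\rho=\int_\Omega\sqrt\rho$. Then, for all large $n$,*
$$\mathbb E\Big|\sqrt n\,\mathbb W(\mu_0,\mu_1)-v_0I_\rho\sqrt{\tfrac12\log n+\theta\log\log n}\,\Big|\le\frac{C(\Omega,\rho)}{\sqrt{\log n}} .$$
*Moreover, $-\frac14<\theta<-\frac18$.*

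The formula in the abstract is the case $n_0=n_1=N$ on the unit square. The leading constant is $v_0\approx0.340$, in agreement with [3, 14]. A rough quadrature, which we neither certify nor use, gives $\theta\approx-0.18$. Since $\theta\ne0$, the ratio $\mathbb EM_N/\sqrt{N\log N}$ has no expansion in powers of $1/\log N$.

**Construction of the hypothesis test.** Consider the statistic $\hat s=n\,\mathbb W(\mu_0,\mu_1)^2/(v_0I_\rho)^2$. Under $\mathcal H_0$ and the assumptions of Theorem 3.3,
$$\hat s-\tfrac12\log n-\theta\log\log n\quad\text{is bounded in probability.}$$
This remains true if $I_\rho$ is estimated with error $O_{\mathbb P}(1/\log n)$. Hence every deterministic critical value whose null rejection probability stays away from $0$ and $1$ equals $\frac12\log n+\theta\log\log n+O(1)$. In particular, the leading term plus any constant gives a test whose size tends to zero.

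### 3.3. Most Favorable Distributions

The proof of Proposition 3.1 exhibits a closest fair distribution. It keeps the larger group fixed and transports the smaller group, parallel to the span of $\beta_1$ and $\beta_2$, onto the scores of the larger one. If Definition 2.1 is imposed for every label, as in equalized odds, the projection distance is the sum of three such terms. Theorem 3.3 applies to each of them.

## 4. Renormalization of the Transport Cost

The function $V(\tau,\xi)$ approximates the cost per unit area of balancing the sampling noise up to the length $e^\tau$ while carrying a mean flux $\xi$. We will show that each unit of $\tau$ shifts the effective time by $b/\tau$. These shifts average to $\theta/\tau$, and their sum is the iterated logarithm. From now on,
$$r=|\xi|/\sqrt\tau,\qquad h=\partial_\tau V=h_1(r)/\sqrt\tau .$$

### 4.1. Adapted Frames

The Hessian of $V$ degenerates for large $r$, so we normalize it. Given $(\tau,\xi_0)$, put $H=D^2V(\tau,\xi_0)$, $h_0=h(\tau,\xi_0)$ and $M=(H/\sqrt{\det H})^{1/2}$. The *frame* at $(\tau,\xi_0)$ describes

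- a position $x$ by $Mx$,
- a flux $\xi_0+M^{-1}y$ by $y$,
- a slope $\nabla V(\tau,\xi_0)+4\pi h_0Mp$ by $p$.

In this frame $V$ becomes
$$L(s,y)=\frac{V(\tau+s,\xi_0+M^{-1}y)-V(\tau,\xi_0)-\nabla V(\tau,\xi_0)\cdot M^{-1}y}{4\pi h_0}.$$
The function $L$ solves the equation in (2), and $D^2L(0,0)=I$.

**Lemma 4.1** (Uniform regularity). *There is $c>0$ such that, uniformly in $(\tau,\xi_0)$ and for $|s|\le c\tau$, $|y|\le c\sqrt\tau$,*
$$|\partial_s^jD^kL|\le C_{jk}\,\tau^{1-j-k/2}\qquad(2j+k\ge2).$$
*For $j+k\ge1$, the same derivatives of $\log h$ and $\log(1+r^2)$ are $O(\tau^{-j-k/2})$. Slopes with $|p|\le c\sqrt\tau$ have Euclidean norm at most $1-c(1+|\xi_0|/\sqrt\tau)^{-4}$.*

### 4.2. Cell Problems

Fix weights $\pi_0+\pi_1=1$. Let $\nu_a$ be $\pi_a$ times a planar Poisson process of intensity $1/\pi_a$, with $\nu_0,\nu_1$ independent. If $\pi_a=0$, then $\nu_a$ is Lebesgue measure. The *noise* is $\omega=\nu_1-\nu_0$. All estimates will be uniform in the weights.

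For a positive definite matrix $H$, define
$$\|x\|_H^2=\frac{x\cdot Hx}{\sqrt{\det H}},\qquad G_H=-\frac{\sqrt{\det H}}{2\pi}\log\|x\|_H,\qquad K_H=H^{-1}\nabla G_H=-\frac{x}{2\pi\|x\|_H^2}.$$
Then $-\operatorname{div}K_H=\delta_0$. For a small constant $\varepsilon$ and a large constant $J$, both fixed in Appendix A, let
$$m=\tau^{\varepsilon^2},\qquad S=\tau^\varepsilon,\qquad\lambda=\tau^J,\qquad\ell=e^{\tau-m}.$$
A *cell of level* $\tau$ is a square $Q$ of side $\ell$. Writing $\langle\cdot\rangle_Q$ for the average over $Q$, set
$$\mathcal N_Q(\sigma)=\sup_\phi\,\langle\nabla\phi\cdot\sigma\rangle_Q,\qquad \mathcal D_Q(g,\sigma)=\sup_\phi\,\Big\langle\nabla\phi\cdot\sigma-\frac\lambda\ell|\phi-g|\Big\rangle_Q ,$$
where $\phi$ ranges over the 1-Lipschitz functions.

The *window* of a cell with center $x_Q$ is the ellipse $E=\{\|x-x_Q\|_H\le e^\tau\}$. With $u_H=G_H*(1_E\,\omega)$, define
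$$\overline{\mathcal N}_H(\tau,\xi)=\mathbb E\,\mathcal N_Q(\xi+H^{-1}\nabla u_H),\qquad \overline{\mathcal D}_H(\tau,\xi)=\mathbb E\,\mathcal D_Q\big(\nabla V(\tau,\xi)\cdot x+u_H,\ \xi+H^{-1}\nabla u_H\big).$$
We call $H$ *adapted* to $(\tau,\xi)$ if $H=D^2V(\tau,\xi_0)$ for some $\xi_0$ in whose frame $\xi$ has a coordinate $|y|\le m^2$. The errors of the approximation by $V$ are
$$\delta^+(\tau,\xi)=\sup_H\overline{\mathcal N}_H(\tau,\xi)-V(\tau,\xi),\qquad\delta^-(\tau,\xi)=\inf_H\overline{\mathcal D}_H(\tau,\xi)-V(\tau,\xi),$$
with $H$ ranging over the adapted matrices.

### 4.3. The Recursion

**Proposition 4.2** (One step). *Let $\tau$ be large, $r\le\tau^{20}$ and $\tau'=\tau-S$, and let $H$ be adapted to $(\tau,\xi)$. There are random fluxes $\xi^\pm$ such that*
$$\begin{aligned}\overline{\mathcal N}_H(\tau,\xi)-V(\tau,\xi)&\le\mathbb E\,\delta^+(\tau',\xi^+)+\frac h\tau\big(Sb(r)+C\sqrt S\big),\\ \overline{\mathcal D}_H(\tau,\xi)-V(\tau,\xi)&\ge\mathbb E\,\delta^-(\tau',\xi^-)+\frac h\tau\big(Sb(r)-C\sqrt S\big).\end{aligned}$$
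*In the frame at $(\tau,\xi)$, the fluxes $\xi^\pm$ are bounded by $S$, have mean $O(\sqrt{S/\tau})$, and have covariance $\gamma SI+O(\sqrt S)$.*

**Lemma 4.3** (Large flux). *If $\tau$ is large and $\tau^{20}\le r\le3\tau^{20}$, then $\delta^+\le C\tau^9h$ and $\delta^-\ge-C\tau h$.*

**Proposition 4.4** (Solution of the recursion). *If $\tau$ is large and $r\le1$, then*
$$\delta^+\le h\,(\theta\log\tau+C)\qquad\text{and}\qquad\delta^-\ge h\,(\theta\log\tau-C).$$

Theorem 3.3 follows by covering $\Omega$ with cells of level close to $\frac12\log n$.

## 5. Concluding Remarks and Broader Impact

We have located the type-1 projection statistic for exact fairness up to a bounded term, and found a second logarithm in the planar matching problem.

The result has three limitations. First, we do not identify the bounded term or a limiting distribution, so an exact level still requires a method such as permutation. Second, the scores must be two-dimensional, with a smooth positive density on a bounded convex set. Third, $\theta$ is computed for the Euclidean norm, and we make no claim for other ground metrics.

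As in [19], labels and sensitive attributes are assumed to be correct. A failure to reject should not be read as a certificate of fairness.

## Appendix A. Proofs

**Conventions.** The exponents $C$ in $m^C$, $S^C$ and $\tau^C$ are absolute and do not depend on $\varepsilon$ or $J$. We take $\varepsilon<1/25$ so small that all these powers satisfy $m^C\le\sqrt S$ and $S^C\le\tau^{1/4}$. We take $J$ so large that $\tau^C\lambda^{-1/50}\le\tau^{-100}$.

For a random variable, $O(a)$ means that each of its $L^k$ norms is $O(a)$. We use three further terms.

- A quantity is *tiny* if it is $O(\tau^{-j})$ for every $j$.
- An event is *rare* if its probability is tiny.
- A quantity is *negligible* if its $L^1$ norm is $O(\tau^{-100})$.

For $r\le3\tau^{20}$ we have $h\ge c\tau^{-61}$, so negligible errors are smaller than $h/\tau$. In this range, frames distort lengths by at most $\tau^C$, which is harmless compared with $e^m$. All cell values have polynomially bounded moments, so rare events may be discarded. The auxiliary Lemmas B.1 and B.2 are used throughout.

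### A.1. Proofs of Section 3

**Proof of Proposition 3.1.** A distribution $\mathbb Q\in\mathcal F$ at finite distance has the same law of $(A,Y)$ as $\hat{\mathbb P}^N$. Let $\nu$ be its common conditional law of $\Pi X$. Since $\Pi$ is 1-Lipschitz,
$$N\,\mathbb W(\hat{\mathbb P}^N,\mathbb Q)\ge n_0\mathbb W(\mu_0,\nu)+n_1\mathbb W(\mu_1,\nu)\ge\min(n_0,n_1)\,\mathbb W(\mu_0,\mu_1).$$
Moving the smaller group along an optimal coupling, with $X-\Pi X$ unchanged, gives equality. ∎

**Proof of Lemma 3.2.** In the time $\log r$, consider the system
$$\dot\kappa=2\kappa(1-\kappa-P),\qquad\dot P=P(3-\kappa-P).\tag{4}$$
It conserves $P/(r^2\sqrt\kappa)$. The point $(1,0)$ is a saddle with eigenvalues $\pm2$, and its analytic unstable manifold is $\kappa=1-P/2+O(P^2)$. On it $\dot P=2P+O(P^2)$, so both functions are analytic in $r^2$. Exactly one time shift makes the conserved quantity equal to $2\pi$. This gives the unique solution of (1).

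The orbit enters the region $\{0<\kappa<1<\kappa+P<3\}$. It cannot leave, because $\dot\kappa+\dot P$ equals $2P$ when $\kappa+P=1$ and $-4\kappa$ when $\kappa+P=3$. In this region $\kappa$ decreases and $P$ increases, so the orbit tends to $(0,3)$. Hence $\kappa\asymp(1+r)^{-4}$, which gives the orders of $h_1$ and $1-v_1$.

Direct differentiation yields
$$rv_1'=\kappa v_1,\qquad rh_1'=-Ph_1,\qquad 2Ph_1=r\kappa v_1.\tag{5}$$
Thus $v'=v_1$, and $v_1/r$ is smooth, even and positive. Next, $\partial_\tau V=h_1/\sqrt\tau$ and $\det D^2V=v'v''/(r\tau)=(4\pi h_1)^2/\tau$. Finally, $v-r$ decreases to $0$. ∎

### A.2. Proofs of Section 4

**Proof of Lemma 4.1.** By scaling we may take $\tau=1$, and by compactness we may assume that $\xi_0=r_0e_1$ with $r_0$ large. Then $h_0\asymp r_0^{-3}$. The flux with coordinate $y$ is $\xi=(r_0(1+a_1y_1),\,a_2y_2/r_0)$, where $a_1,a_2\asymp1$. Consequently
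$$|\xi|=\xi_1\sqrt{1+r_0^{-4}a_2^2y_2^2(1+a_1y_1)^{-2}},$$
so $r_0^3(|\xi|-\xi_1)$ and $|\xi|/r_0$ have bounded derivatives for $|y|\le c$.

By (4) and (5), the function $e=v-r$ satisfies $|(r\partial_r)^je|\le C_jr^{-3}$. Since $V=|\xi|+\sqrt\tau\,e(|\xi|/\sqrt\tau)$, the derivative bounds follow. They show that $\nabla L(0,\cdot)$ covers a fixed disc. The corresponding slopes are values of $\nabla V$, so the last claim follows from the order of $1-v'$. ∎

We fix a smooth, radial, compactly supported probability density $\eta$, dilated so that $\int(|K_I|^21_{|x|>1}-|K_I*\eta|^2)\,dx=0$. Put $\eta_R=R^{-2}\eta(\cdot/R)$.

**Lemma A.1** (Effect of anisotropy). *If $H/\sqrt{\det H}$ has eigenvalues $e^{\pm\alpha}$, then*
$$\int\Big(\|K_H\|_H^2\,1_{\|x\|_H>R}-\|K_H*\eta_{R'}\|_H^2\Big)dx=\frac1{2\pi}\Big(\log\frac{R'}R+\log\cosh\frac\alpha2\Big).$$

*Proof.* For $H=I$ this follows by scaling. In general, substitute $x\mapsto Mx$ with $M=(H/\sqrt{\det H})^{1/2}$. By Plancherel's formula, the difference from the isotropic case is
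$$\int\frac{\hat\eta(R'k)^2-\hat\eta(R'Mk)^2}{4\pi^2|k|^2}\,dk.$$
By Frullani's formula, this is $1/(2\pi)$ times the mean of $\log|Me|$ over unit vectors $e$. That mean is $\log\cosh(\alpha/2)$. ∎

**Proof of Proposition 4.2.** Let $H=D^2V(\tau,\xi_0)$ and work in the frame at $(\tau,\xi_0)$, which preserves the law of $\omega$. There $H$ becomes $I$, the flux $\xi$ becomes $y_0$ with $|y_0|\le m^2$, and the slope becomes $p_0=\nabla L(0,y_0)$. Squares always refer to the original coordinates. Put
$$R_j=e^{\tau'+jm},\qquad R_*=e^{\tau-2m},\qquad T=S-m,\qquad\mathsf T=D^3L(0,0)=O(\tau^{-1/2}).$$
On $Q$, we may replace $u_H$ by the stationary field $u=\frac1{2\pi}\log^+(e^\tau/|\cdot|)*\omega$, because their gradients differ by a tiny amount.

*Step 1: A corrector for the intermediate scales.* Define
$$Z=\nabla u*\eta_{R_1},\qquad F=\tfrac12\mathsf T(y_0+Z,\,y_0+Z,\,\cdot\,),\qquad G_*=G_I-G_I*\eta_{R_*},$$
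$$\zeta=\nabla^\perp(G_**\nabla^\perp\!\cdot F),\qquad\vartheta=-G_**\nabla\cdot F,\qquad\Phi=y_0+Z+\zeta.$$
Since $-\Delta G_*=\delta_0-\eta_{R_*}$, we have
$$\nabla\vartheta-\zeta=F-F*\eta_{R_*}.\tag{6}$$
The kernel $G_*$ is supported in $|x|\le CR_*$. So $\vartheta$ and the stream function of $\zeta$ are $O(R_*)$, which is tiny relative to $\ell$.

Both $\zeta(x)$ and $\nabla\vartheta(x)$ have the form
$$\int_{|x-x'|\le CR_*}\mathsf k(x-x')\big(F(x')-F(x)\big)dx',\qquad|\nabla^j\mathsf k(x)|\le C_j|x|^{-2-j}.\tag{7}$$
As $Z=O(\sqrt S)$ and $\nabla Z=O(1/R_1)$, they are $O(S^2/\sqrt\tau)$.

*Step 2: Changing the matrix at the small scales.* Divide $Q$ into square blocks $\Gamma$ of side $R_2$. The *inner noise* $\omega_\Gamma$ is the restriction of $\omega$ to the disc of radius $R_3$ around the center of $\Gamma$. The rest is the *outer noise*. Let $y_\Gamma$ be the value of $\Phi$ at that center after the inner noise is deleted. On $\Gamma$ we have
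$$\Phi=y_\Gamma+\Delta_1+\Delta_2+\text{tiny},\qquad\Delta_1=O(\sqrt m),\qquad\Delta_2=O(m^2/\sqrt\tau),\tag{8}$$
where $\Delta_1$ is linear and $\Delta_2$ is quadratic in $\omega_\Gamma$.

To see (8), note that the inner part of $Z$ is $O(\sqrt m)$ near the disc and $O(R_3/d)$ at distance $d\ge2R_3$. Inserting this into (7) gives the bounds on $\Delta_1$ and $\Delta_2$. The outer part of $Z$ has tiny increments within distance $e^{m/2}R_2$ of the center. Splitting (7) at that distance shows that the outer part of $\zeta$ has tiny increments on $\Gamma$.

Put $H_\Gamma=D^2L(-S,y_\Gamma)$, replaced by $I$ on the rare event $|y_\Gamma|>S$. Define
$$u_\Gamma=(G_{H_\Gamma}-G_{H_\Gamma}*\eta_{R_1})*\omega_\Gamma,\qquad U=H_\Gamma^{-1}\nabla u_\Gamma.$$
The kernel of $u_\Gamma$ decays like $R_1^2/|x|^2$, so $u_\Gamma=O(R_1)$. Let $\chi_\Gamma$ be a cutoff supported in $\Gamma$ that equals one outside a layer of relative width $e^{-m/2}$. Our new flux and potential are
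$$\sigma=\Phi+U\ \text{ on }\Gamma,\qquad g=p_0\cdot x+u*\eta_{R_1}+\vartheta+\sum_\Gamma\chi_\Gamma u_\Gamma .$$

The field $K_{H_\Gamma}-K_I$ is the rotated gradient of a bounded function that is homogeneous of degree zero. Thus, up to a tiny field, $\sigma-(y_0+\nabla u)$ is the sum of $\zeta$ and, on each block, the rotated gradient of a function of size $O(R_1)$. Also, $g-(p_0\cdot x+u)=O(R_*)$. By Lemma B.2(i) and (ii), using $(g,\sigma)$ changes both cell values on $Q$ negligibly.

By Lemma B.1(c) and (7), outside one rare event we have $|\nabla g*\eta_{R_{-2}}|\le S^C$ everywhere on $Q$. By Lemma 4.1, $g$ is therefore feasible for cells of level $\tau'$, in the sense of Appendix B.

*Step 3: Reduction to smaller cells.* Cover $Q$ by a uniformly shifted grid of cells $B$ of level $\tau'$. All but a tiny fraction lie in some set $\{\chi_\Gamma=1\}$. Give such a cell, with center $x$, the window $\{\|\cdot-x\|_{H_\Gamma}\le R_0\}$. Let $U^\circ(x)$ be $U(x)$ with the noise in this window deleted, and put
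$$y^+=\Phi(x)+U^\circ(x),\qquad p'=p_0+Z(x)+\nabla\vartheta(x)+H_\Gamma U^\circ(x).$$
Deleting the window noise from $y^+$ and $p'$ changes them by tiny amounts. We do so whenever we condition on the noise outside the window.

Let $u_B$ be the potential that the window noise generates through $G_{H_\Gamma}$. By Lemma B.1(b), on $B$ we have
$$\sigma=y^++H_\Gamma^{-1}\nabla u_B+\text{tiny},\qquad\nabla g=p'+\nabla u_B+\text{tiny}.\tag{9}$$
Let $\xi^+$ be the flux with coordinate $y^+$. Since $y^+-y_\Gamma=O(\sqrt m)$, the matrix $H_\Gamma$ is adapted to $(\tau',\xi^+)$ outside a rare event. Restricting test functions to the small cells and conditioning gives
$$\overline{\mathcal N}_H(\tau,\xi)\le\mathbb E\big[V(\tau',\xi^+)+\delta^+(\tau',\xi^+)\big]+\text{negligible}.\tag{10}$$
Here and below, $\mathbb E$ includes the average over $x$.

By the normalization of $\eta$, the covariance of $Z$ is $\gamma TI$ up to a tiny error. Hence $y^+$ has mean $y_0$, and both $y^+$ and $y_\Gamma$ have covariance $\gamma SI+O(m)$.

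It remains to compute $\mathbb EL(-S,y^+)$. We write $\approx$ for equality up to $O(m^C/\tau+S^C\tau^{-3/2})=O(\sqrt S/\tau)$. Identifying $\mathbb R^2$ with $\mathbb C$, there are complex numbers $c_1,c_3=O(\tau^{-1/2})$ such that
$$\mathsf T(z_1,z_2,z_3)=\operatorname{Re}\big[c_3z_1z_2z_3+c_1(\bar z_1z_2z_3+z_1\bar z_2z_3+z_1z_2\bar z_3)\big].$$
The traceless part of $\mathsf T(y,\cdot,\cdot)$ has eigenvalues $\pm\alpha(y)$, where $\alpha(y)=|c_3y+c_1\bar y|$. Put $c_*=|c_1|^2+|c_3|^2$.

*Step 4: The cost of the small scales.* Expand $L(-S,\Phi+U^\circ)-L(-S,\Phi)$ around $y_\Gamma$ and condition on the outer noise. The linear term has mean zero, and the fourth-order remainder is $O(m^2/\tau)$. Cubic terms containing $\Delta_2$ are $O(m^C/\tau)$ by (8). The other cubic terms have tiny means, because these are third cumulants of integrals whose kernels are $O(1/R_0)$. Therefore
$$\mathbb E\big[L(-S,y^+)-L(-S,\Phi)\big]\approx\mathbb E\big[U^\circ\cdot H_\Gamma(\Delta_1+\Delta_2)+\tfrac12U^\circ\cdot H_\Gamma U^\circ\big].\tag{11}$$

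On $\Gamma$, write $\Delta_1+\Delta_2=Z_\Gamma+e$ with $Z_\Gamma=K_{H_\Gamma}*\eta_{R_1}*\omega_\Gamma$. The field $e$ is divergence free, and its contribution to (11) is tiny for two reasons.

- The average of $e\cdot H_\Gamma U=e\cdot\nabla u_\Gamma$ over $\Gamma$ is a boundary term of size $O(\tau^CR_1/R_2)$.
- The difference $U-U^\circ$ is centered given the noise outside the window, while $e$ depends only to a tiny extent on the noise inside. Hölder's inequality with exponents $3/2$ and $3$ applies.

Up to a tiny error, $Z_\Gamma+U^\circ$ is the integral of $K_{H_\Gamma}$ against the inner noise outside the window. By Lemma A.1, the right side of (11) is thus
$$\approx\mathbb E\Big[\gamma\sqrt{\det H_\Gamma}\,\Big(m+\log\cosh\frac{\alpha_\Gamma}2\Big)\Big],$$
where $\alpha_\Gamma=\alpha(y_\Gamma)+O(S^C/\tau)$. Now $\gamma\sqrt{\det H_\Gamma}=\partial_sL(-S,y_\Gamma)$. Its mean is $\approx\mathbb E\,\partial_sL(-S,\Phi)$ by (8). Moreover, $\log\cosh(\alpha/2)=\alpha^2/8+O(\alpha^4)$ and $\mathbb E\,\alpha(y_\Gamma)^2\approx2\gamma Sc_*$. We conclude that
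$$\mathbb EL(-S,y^+)\approx\mathbb EL(-T,\Phi)+\tfrac14\gamma^2Sc_* .\tag{12}$$

*Step 5: The cost of the intermediate scales.* By stationarity, $\mathbb E\zeta=0$ and $\mathbb E\,\zeta\cdot Z=0$. We also have
$$\nabla L(-T,y_0+Z)=\nabla L(-T,0)+y_0+Z+F+O(S^C/\tau).$$
Hence
$$\mathbb EL(-T,\Phi)\approx\mathbb EL(-T,y_0+Z)+\mathbb E\big[\zeta\cdot F+\tfrac12|\zeta|^2\big].\tag{13}$$

In the first term we may replace $Z$ by a Gaussian vector with covariance $\gamma TI$. This follows from a fourth-order Taylor expansion, since the higher cumulants of $Z$ are tiny. By (2), for $|s|,|y|\le S$,
$$\tfrac\gamma2\Delta L-\partial_sL=\tfrac\gamma2\,\alpha(y)^2+O(S^C\tau^{-3/2}).$$
Itô's formula along a Brownian motion with covariance $\gamma I$ per unit time gives
$$\mathbb EL(-T,y_0+Z)\approx L(0,y_0)+\tfrac\gamma2T\alpha(y_0)^2+\tfrac12\gamma^2T^2c_* .\tag{14}$$

For the second term, let $F^\perp$ be the divergence-free part of $F-\mathbb EF$. In Fourier variables $\zeta=-(1-\hat\eta(R_*k))F^\perp$, so
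$$\mathbb E\big[\zeta\cdot F+\tfrac12|\zeta|^2\big]=-\tfrac12\mathbb E|F^\perp|^2+\tfrac12\mathbb E|F^\perp*\eta_{R_*}|^2 .$$
The covariance of $Z$ at distance $d$ is $O(1+\log^+(e^\tau/d))$. Expanding moments in cumulants therefore gives
$$F*\eta_{R_*}-\mathbb EF=O(m^C/\sqrt\tau).\tag{15}$$
So the second term of (13) is $\approx-\frac12\mathbb E|F^\perp|^2$.

The spectral density of $Z$ is $\varpi(\log|k|)\,k\otimes k/(4\pi^2|k|^4)$, where
$$\varpi(\log|k|)=\big(1-J_0(e^\tau|k|)\big)^2\,\hat\eta(R_1k)^2$$
and $J_0$ is the Bessel function. The weight $\varpi$ has integral $T$ up to a tiny error. It equals the indicator of an interval of length $T$, up to errors that decay exponentially away from the endpoints. Up to tiny cumulants, Wick's formula gives
$$\tfrac12\mathbb E|F^\perp|^2=\tfrac\gamma2T\alpha(y_0)^2+\gamma^2\iint\varpi(s)\varpi(s')\,\mathsf g(s-s')\,ds\,ds'.\tag{16}$$
Here $\mathsf g(s)$ is the mean of $\mathsf T(z_1,z_2,iz)^2$ over independent uniform unit vectors $z_1,z_2$, and $z$ is the direction of $z_1+e^{-|s|}z_2$.

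Averaging over a common rotation gives
$$\mathsf g(s)=\tfrac12|c_3|^2+\tfrac12|c_1|^2\,\mathbb E|z_1^2+z_2^2-z^2|^2 .$$
Take $z_1=1$ and $a=e^{-|s|}<1$. Then
$$z^2=\frac{1+az_2}{1+a\bar z_2}=az_2+(1-a^2)\sum_{j\ge0}(-a\bar z_2)^j .$$
Thus $\mathbb Ez^2=1-a^2$ and $\mathbb E\,\bar z_2^2z^2=0$, so $\mathbb E|1+z_2^2-z^2|^2=1+2a^2$. This proves
$$\mathsf g(s)=\tfrac12c_*+|c_1|^2e^{-2|s|}.$$
The double integral in (16) is therefore $\approx\frac12c_*T^2+|c_1|^2T$. When we combine (12), (13), (14) and (16), the terms in $T^2$ and in $\alpha(y_0)^2$ cancel. What remains is
$$\mathbb EL(-S,y^+)-L(0,y_0)\approx\tfrac14\gamma^2S\big(|c_3|^2-3|c_1|^2\big).\tag{17}$$

To evaluate this, put $\xi_0$ on the first axis and evaluate the profile at $r_0=|\xi_0|/\sqrt\tau$. By (4) and (5),
$$(\mathsf T_{111},\mathsf T_{122})=\frac{(1-\kappa-2P,\ \kappa-1)}{\kappa^{1/4}r_0\sqrt\tau},\qquad c_1=\frac{\mathsf T_{111}+\mathsf T_{122}}4,\qquad c_3=\frac{\mathsf T_{111}-3\mathsf T_{122}}4 .$$
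Using $\sqrt\kappa\,r_0^2=P/(2\pi)$, we find
$$\frac\gamma4\big(|c_3|^2-3|c_1|^2\big)=\frac{(2-2\kappa-P)^2-3P^2}{32P\tau}=\frac{b(r_0)}\tau .$$
The case $r_0=0$ follows by continuity. Multiply (17) by $4\pi h_0$, and use Lemma 4.1 to pass from $\xi_0$ to $\xi$. Since $y^+$ has mean $y_0$, we obtain
$$\mathbb EV(\tau',\xi^+)=V(\tau,\xi)+\frac h\tau\big(Sb(r)+O(\sqrt S)\big).\tag{18}$$
Together with (10), this proves the upper bound.

*Step 6: The lower bound.* A Taylor expansion and (8) give
$$\nabla L(-S,y^+)=-S\,\partial_s\nabla L(0,0)+y_0+Z+\zeta+F+H_\Gamma U^\circ+O(m^C/\sqrt\tau).$$
By (2), $\partial_s\nabla L(0,0)=\frac\gamma2\nabla\Delta L(0,0)$. Hence $S\,\partial_s\nabla L(0,0)=\mathbb EF+O(m^C/\sqrt\tau)$. Also, $p_0=y_0+O(m^4/\sqrt\tau)$. Then (6) and (15) show that
$$p'=\nabla L(-S,y^+)+O(m^C/\sqrt\tau).$$
Outside a rare event we can thus write $p'=\nabla L(-S,y^-)$, where $y^--y^+=O(m^C/\sqrt\tau)$. Let $\xi^-$ be the flux with coordinate $y^-$. The matrix $H_\Gamma$ is adapted to $(\tau',\xi^-)$ as well, again outside a rare event.

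Glue the maximizers of the small cells by Lemma B.2(iv). The penalty of the resulting function on $Q$ is tiny. By (9) and Lemma B.2(iii),
$$\overline{\mathcal D}_H(\tau,\xi)\ge\mathbb E\big[V(\tau',\xi^-)+\nabla V(\tau',\xi^-)\cdot(\xi^+-\xi^-)+\delta^-(\tau',\xi^-)\big]-\text{negligible}.$$
The first two terms add up to $V(\tau',\xi^+)-O(hm^C/\tau)$. Now (18) proves the lower bound.

Finally, set $\xi^\pm=\xi$ on all the rare events, including the event that their coordinates exceed $S$. The moment estimates follow from Step 3, since the frames at $\xi_0$ and $\xi$ differ by a translation, a rotation and a factor $I+O(m^2/\sqrt\tau)$. ∎

**Proof of Lemma 4.3.** Let $H$ be adapted, and let $\tilde\eta$ be the mollifier of radius $e^{\tau-2m}$ in its frame.

For the lower bound, use the test function $\nabla V\cdot x+u_H*\tilde\eta$. By Lemmas 4.1 and B.1, it is admissible outside a rare event and its penalty is tiny. Its expected value is at least $\xi\cdot\nabla V-C\tau h$. Since $V-\xi\cdot\nabla V=2\tau h$, the claim follows.

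For the upper bound, choose axes with $\xi=\varrho e_1$, so that $h\asymp\tau\varrho^{-3}$. Put $a=\varrho\tau^{-3}$ and $H'=\operatorname{diag}(a^{-2},a^2)$. By Lemma B.2(ii), we may replace $H^{-1}\nabla u_H$ by
$$\sigma=\big(K_H*\tilde\eta+K_{H'}-K_{H'}*\tilde\eta\big)*(1_E\,\omega).$$
Let $k$ be a fixed smooth even probability density, rescaled to the box $\mathcal B=[-a,a]\times[-1/a,1/a]$. Apply Lemma B.1(c) to the part of $\sigma$ containing $K_H$ and to the part containing $K_{H'}$, each in the coordinates that make its kernel isotropic. Outside a rare event, we get on $2Q$
$$|\sigma_1*k|\le C(m^2\varrho/\sqrt\tau+a\tau^2)\le\varrho/4,\qquad|\sigma_2*k|\le C\tau^2/a .$$
By Poisson tail bounds, we may also assume that every translate of $4\mathcal B$ in $2Q$ has $(\nu_0+\nu_1)$-mass at most $\tau^2$.

Let $\phi$ be 1-Lipschitz and put $\psi=x_1-\phi$. Then $\partial_1\psi\ge\frac12|\nabla\psi|^2$. For $z\in3ae_1+\mathcal B$ we also have $\psi(x+z)-\psi(x)\ge z_1-|z|\ge-Ca^{-3}$. Therefore
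$$\psi*k(x-3ae_1)-Ca^{-3}\le\psi(x)\le\psi*k(x+3ae_1)+Ca^{-3}.$$
Since $\psi*k$ is nondecreasing in $x_1$, this gives
$$|\psi-\psi*k|(x)\le Ca^{-3}+\int_{-3a}^{3a}\partial_1\psi*k(x+se_1)\,ds.\tag{19}$$
Now $-\operatorname{div}\sigma=\omega$ near $Q$, and $|\psi-\psi*k|\le Ca$. Integration by parts gives, uniformly in $\phi$,
$$\langle\nabla\psi\cdot\sigma\rangle_Q=\langle\nabla\psi\cdot\sigma*k\rangle_Q+\frac1{|Q|}\int_Q(\psi-\psi*k)\,d\omega+\text{negligible}.$$
By (19), the middle term is at most $C\tau^2a^{-3}+Ca\tau^2\langle\partial_1\psi\rangle_Q$ in absolute value, up to a tiny error. Since $Ca\tau^2\le\varrho/4$,
$$\langle\nabla\phi\cdot(\xi+\sigma)\rangle_Q\le\varrho+\langle\sigma_1\rangle_Q+\Big\langle\frac{C\tau^2}a|\partial_2\psi|-\frac\varrho4|\partial_2\psi|^2\Big\rangle_Q+Ca^{-3}\frac{(\nu_0+\nu_1)(Q)}{|Q|}+\text{negligible},$$
where we kept the exact mass in the term with $a^{-3}$. The third term is at most $C\tau^{10}\varrho^{-3}$. Taking the supremum and then expectations gives $\overline{\mathcal N}_H\le\varrho+C\tau^{10}\varrho^{-3}\le V+C\tau^9h$. ∎

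**Proof of Proposition 4.4.** Let $\mathcal Lf=\frac h2\operatorname{tr}((D^2V)^{-1}D^2f)$. At the center of a frame this operator is $\frac\gamma2\Delta$. Differentiating (2) gives $(\partial_\tau-\mathcal L)h=0$. From $2\tau h=V-\xi\cdot\nabla V$ we get $(D^2V)^{-1}\nabla h=-\xi/(2\tau)$. For a function $f(\tau,r)$, these identities give
$$(\partial_\tau-\mathcal L)(hf)=\frac h\tau\,(\tau\partial_\tau f-\mathcal Af),\qquad\mathcal Af=\frac{(v'f')'}{32\pi^2h_1r}=\frac{r^2f''+\kappa rf'}{4P}.\tag{20}$$

The function $b$ is bounded. Define $w$ by $w(0)=0$ and
$$w'(r)=\frac{32\pi^2}{v'(r)}\int_r^\infty(b-\theta)\,h_1\,s\,ds=-\frac{32\pi^2}{v'(r)}\int_0^r(b-\theta)\,h_1\,s\,ds .$$
The two expressions agree precisely because of the definition (3) of $\theta$. The second shows that $w$ is smooth and even. The first shows that $(r\partial_r)^jw$ is bounded for $j\ge1$. Since $-\mathcal Aw=b-\theta$, the function
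$$f_0=h\,(\theta\log\tau+w)\qquad\text{satisfies}\qquad(\partial_\tau-\mathcal L)f_0=hb/\tau .$$

Next let $\Psi=(1+r^2)^{1/4}$ and $\varepsilon'=\varepsilon/4<1/100$. By (20), $\mathcal A\Psi/\Psi\to-1/48$ as $r\to\infty$. For a sufficiently large $C_1$, the function
$$f_1=h\,\big(C_1(2-\tau^{-\varepsilon'})+\tau^{-\varepsilon'}\Psi\big)\qquad\text{satisfies}\qquad(\partial_\tau-\mathcal L)f_1\ge c\,h\,\tau^{-1-\varepsilon'}\Psi .$$

Let $r\le\tau^{20}$. A Taylor expansion, using Lemma 4.1 and the moments in Proposition 4.2, gives
$$\begin{aligned}f_0(\tau,\xi)-\mathbb Ef_0(\tau',\xi^\pm)&=\frac h\tau\big(Sb+O(\sqrt S\log\tau)\big),\\ f_1(\tau,\xi)-\mathbb Ef_1(\tau',\xi^\pm)&\ge\frac{h\Psi}\tau\big(cS^{3/4}-C\sqrt S\big).\end{aligned}\tag{21}$$
Fix $\tau_0$ so large that, for $\tau\ge\tau_0$, the second line exceeds the sum of the errors in the first line and in Proposition 4.2. We claim that, for some $\Lambda\ge1$,
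$$\delta^+\le f_0+\Lambda f_1,\qquad\delta^-\ge f_0-\Lambda f_1\qquad(\tau\ge\tau_0,\ r\le3\tau^{20}).\tag{22}$$
There are three cases.

- For $\tau\le2\tau_0$, the parameters range over a compact set, so (22) holds when $\Lambda$ is large.
- For $r\ge\tau^{20}$ we have $f_1\ge h\tau^{10-\varepsilon'}$, so Lemma 4.3 gives (22) when $\Lambda$ is large.
- Otherwise, (22) at level $\tau$ follows from (22) at level $\tau'\le\tau-1$, by Proposition 4.2 and (21).

Induction proves (22). Restricting it to $r\le1$ finishes the proof. ∎

### A.3. Proof of Theorem 3.3

*The bounds on $\theta$.* By (5), $(r^2h_1)'=(2-P)h_1r$, and $r^2h_1$ vanishes at $0$ and at infinity. So the average of $P$ with the weight in (3) equals $2$. By Lemma 3.2, $0<(1-\kappa)(\kappa+P-1)/P<1$ for $r>0$. Hence $-\frac14<\theta<-\frac18$.

*A global flux.* Let $G(\cdot,y)$ solve $-\operatorname{div}(\sqrt\rho\,\nabla G)=\delta_y-\rho$ on $\Omega$ with Neumann boundary conditions. Put $K(x,y)=\sqrt{\rho(x)}\,\nabla_xG(x,y)$, so that $\int K(x,y)\rho(y)\,dy=0$. With $d=\operatorname{dist}(x,\partial\Omega)$, we have
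$$|K|\le\frac C{|x-y|},\qquad|\nabla_xK|\le\frac C{|x-y|\min(d,|x-y|)},\qquad|K-K_I(x-y)|\le\frac C{\sqrt{d\,|x-y|}},\tag{23}$$
where the last bound is for $|x-y|\le d/2$.

These bounds are standard. On a bounded convex planar set with a smooth positive weight, the Neumann heat kernel satisfies $|\nabla p_s(x,y)|\le Cs^{-3/2}e^{-|x-y|^2/(Cs)}$ for $s\le1$ [15]. Integrating in $s$ and using the spectral gap gives the first bound. The second is an interior estimate [11]. For the third, $G(\cdot,y)-\rho(y)^{-1/2}G_I(\cdot-y)$ has Laplacian $O(1/|x-y|)$, and its gradient is $O(1/d)$ at distances of order $d$ from $y$. Its gradient is therefore $O(1/d+\log(d/|x-y|))$.

By Kantorovich–Rubinstein duality,
$$\mathcal W:=\sqrt n\,\mathbb W(\mu_0,\mu_1)=\sup_\phi\int_\Omega\nabla\phi\cdot\sigma,\qquad\sigma=\sqrt n\int K(\cdot,y)\,d(\mu_1-\mu_0)(y).$$
In this supremum, replace the sample sizes by Poisson variables with the same means, keeping the weights $1/n_a$. This adds or removes $O(\sqrt{n_a})$ centered terms that are bounded in $L^{3/2}$. By the von Bahr–Esseen inequality, the supremum changes by $O(n^{-1/6})$ in $L^1$. We use the Poisson version from now on.

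*Reduction to cells.* Put $t=\frac12\log n$ and define $\tau$ by $\tau+2m=t$. Let $h=h(\tau,0)=v_0/(2\sqrt\tau)$ and $H=D^2V(\tau,0)=4\pi hI$. Cover the convex set $\{d>e^{-m/10}\}$, up to a tiny area, by squares of side $e^{-m}$.

On each square, let $\rho_Q$ be the density at its center, and dilate space by $\sqrt{n\rho_Q}$. The measure $n(\mu_1-\mu_0)$ becomes the noise $\omega$ with $\pi_a=n/n_a$, except that the intensities have relative error $O(e^{-m})$. Coupling by thinning removes this error at a negligible cost. Cover the dilated square by cells $Q$ of level $\tau$. Below, $|Q|$ is the area of a cell before dilation.

Let $\sqrt{\rho_Q}\,\xi_Q$ be the contribution to $\sigma(x_Q)$ of the noise outside the window of $Q$. Put $g=4\pi h\sqrt n\int G(\cdot,y)\,d(\mu_1-\mu_0)(y)$. By (23), up to negligible errors on $Q$,
$$\sigma=\sqrt{\rho_Q}\,(\xi_Q+H^{-1}\nabla u_H),\qquad\nabla g=H\xi_Q+\nabla u_H .$$
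Integrating $|K|^2$ by means of (23) also gives
$$2\pi\,\mathbb E|\xi_Q|^2=2m+O\big(1+|\log d(x_Q)|\big).\tag{24}$$
Outside a rare event, $H$ is adapted to $(\tau,\xi_Q)$, and
$$V(\tau,\xi_Q)=V(\tau,0)+2\pi h|\xi_Q|^2+O(hm^C/\tau).$$
Define
$$\Sigma=\sum_Q|Q|\sqrt{\rho_Q}\,\big(V(\tau,0)+2\pi h|\xi_Q|^2+\theta h\log\tau\big).$$

*Upper bound.* Restricting $\phi$ to the cells bounds $\mathcal W$ by $\sum_Q|Q|\sqrt{\rho_Q}\,\mathcal N_Q(\xi_Q+H^{-1}\nabla u_H)$, up to a negligible error.

Center each summand by its conditional mean given the noise outside its window. Consider two cells at distance at least $e^{-m}$. Deleting the window noise of one changes the vector $\xi_Q$ of the other by a tiny amount. After this deletion, the two centered terms are conditionally independent with mean zero. So their covariance is tiny. The closer pairs form a tiny fraction of all pairs, and hence the centered sum is negligible.

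The conditional means are $\overline{\mathcal N}_H(\tau,\xi_Q)$, up to negligible errors. Proposition 4.4 therefore gives
$$\mathcal W\le\Sigma+Ch+\text{negligible}.\tag{25}$$

*Lower bound.* Mollify $g$ at the length $e^{-4m}$. By (23) and Lemma B.1(c), its gradient is then at most $Chm^2\le\frac12$ on $\{d>e^{-m/10}\}$, outside a rare event. Thus $g$ is feasible. Glue the maximizers of the cells by Lemma B.2(iv), and extend the result to a 1-Lipschitz function on $\Omega$.

Outside a rare event, $H\xi_Q=\nabla V(\tau,\xi'_Q)$ with $\xi_Q'-\xi_Q=O(m^C/\tau)$. As in Step 6 above, Lemma B.2(iii) and Proposition 4.4 give
$$\mathbb E\mathcal W\ge\mathbb E\Sigma-Ch.\tag{26}$$
Together, (25) and (26) imply $\mathbb E|\mathcal W-\Sigma|\le Ch$.

*Conclusion.* The sum $\sum_Q|Q|\sqrt{\rho_Q}\,|\xi_Q|^2$ is a quadratic form in $\sqrt n(\mu_1-\mu_0)$. By (23), its kernel is at most $C\min(m,\,1+|\log|y-y'||)$. This bound is square integrable uniformly in $n$, and the fourth cumulant contributes $O(m^2/n)$. So the form has bounded variance, and $\mathbb E|\Sigma-\mathbb E\Sigma|\le Ch$.

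Since $\log d$ is integrable on $\Omega$, (24) gives
$$\mathbb E\Sigma=I_\rho\Big(v_0\sqrt\tau+\frac{v_0}{2\sqrt\tau}\big(2m+\theta\log\tau+O(1)\big)\Big)=v_0I_\rho\sqrt{t+\theta\log t}+O(t^{-1/2}).$$
As $\log t=\log\log n+O(1)$, the theorem follows. ∎

## Appendix B. Auxiliary Results

**Lemma B.1** (Noise estimates). *Consider fields $\int\mathsf k(x,y)\,d\omega(y)$, where $y$ ranges over a subset of a disc of radius $e^{C\tau}$, and where $|\mathsf k|\le C|x-y|^{-1}$ and $|\nabla_x\mathsf k|\le C|x-y|^{-2}$.*

*(a) The value at each point has $L^{3/2}$ norm at most $\tau^C$. The average modulus over each square of side at least one is $O(\tau^C)$.*

*(b) Let $1\le R\le e^{-m/10}R'$. The noise beyond distance $R'$ generates a field whose increments over distance $R$ are tiny. Shifting a sharp cutoff of radius $R'$ by $R$ has a tiny effect. The noise in a disc of radius $R$ has a tiny effect at distance $R'$, and also after mollification at length $R'$.*

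*(c) Suppose that the field is mollified at a length $R\ge1$ and has variance at most $Cs$, where $m\le s\le C\tau$. Outside a rare event, the field and $R$ times its gradient are at most $s^2$ throughout a given square of side $e^{Cs}R$.*

*Proof.* The integral $\int f\,d\omega$ has mean zero and variance $\int f^2$. Its $k$-th cumulant is at most $\int|f|^k$ in absolute value. Hence it is $O(\|f\|_2+\|f\|_\infty)$ and satisfies Bernstein's inequality.

For (a), apply this to the part of the kernel beyond distance one, and bound the rest using the masses of unit squares. In (b), each kernel has exponentially small $L^2$ and $L^\infty$ norms. For (c), apply Bernstein's inequality to the field and its first three derivatives. Then use the Sobolev inequality on squares of side $R$, and a union bound over $e^{Cs}$ such squares. ∎

We call a random field *regular* if it satisfies the conclusions of (a). A random function $g$ is *feasible* on a convex set, for cells of side $\ell$, if $\nabla g$ is regular and there is a function $\tilde g$ with two properties:

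- $(g-\tilde g)/\ell$ is tiny at each point, uniformly;
- outside one rare event, $|\nabla\tilde g|\le1-\tau^{-C}$ throughout the set.

In all applications $\tilde g$ is a mollification of $g$. For example, if $H$ is adapted and $r\le3\tau^{20}$, then $\nabla V\cdot x+u_H$ is feasible on its cell by Lemmas 4.1 and B.1(c).

**Lemma B.2** (Cell values). *Let all vector fields below be regular.*

*(i) Changing $\sigma$ to $\sigma'$ changes $\mathcal N_Q$ and $\mathcal D_Q$ by at most $\langle|\sigma-\sigma'|\rangle_Q$. Changing $g$ to $g'$ changes $\mathcal D_Q$ by at most*
$$\frac\lambda\ell\inf_c\langle|g-g'-c|\rangle_Q\le C\lambda\langle|\nabla g-\nabla g'|\rangle_Q .$$

*(ii) If $\psi/R$ is tiny on a square $\Gamma$ of side $R$, then $\sup_\phi|\langle\nabla\phi\cdot\nabla^\perp\psi\rangle_\Gamma|$ is negligible.*

*(iii) If $g$ is feasible and $|\xi|\le\tau^C$, then $\mathcal D_Q(g,\sigma+\xi)-\mathcal D_Q(g,\sigma)-\xi\cdot\langle\nabla g\rangle_Q$ is negligible.*

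*(iv) Let $g$ be feasible on a convex set that contains disjoint cells $B$, each carrying a field $\sigma_B$. There is a 1-Lipschitz function $\phi$, with $|\phi-\tilde g|\le C\ell$ outside a rare event, such that for each $B$*
$$\langle\nabla\phi\cdot\sigma_B\rangle_B\ge\mathcal D_B(g,\sigma_B)-\text{negligible}.$$

*Proof.* Part (i) follows from the definitions and the Poincaré inequality.

For (ii), let $\chi$ be a cutoff supported in $\Gamma$ whose transition layer has relative width $1/\lambda$. Then $\int\nabla\phi\cdot\nabla^\perp(\chi\psi)=0$, and the average modulus of $\nabla^\perp((1-\chi)\psi)$ is negligible.

For (iii) and (iv), let $\phi_B$ be a maximizer on a cell $B$. It exists by compactness and can be chosen measurably. Comparison with $\tilde g$ bounds its penalty by $2\langle|\sigma_B|\rangle_B$ plus a tiny term. So $\langle|\phi_B-\tilde g|\rangle_B\le\tau^C\ell/\lambda$ outside a rare event. Both functions are 1-Lipschitz, and therefore
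$$\sup_B|\phi_B-\tilde g|\le\tau^C\lambda^{-1/3}\ell.\tag{27}$$
By the divergence theorem, $\xi\cdot\langle\nabla\phi_B-\nabla g\rangle_B$ is negligible. Applying this to the maximizers of both problems in (iii) proves (iii).

For (iv), replace $\phi_B$ by $\tilde g$ on each cell where (27) fails. Let $\chi_B$ be a cutoff supported in $B$ whose transition layer has relative width $\lambda^{-1/6}$, and put
$$\phi=\tilde g+(1-\lambda^{-1/7})\sum_B\chi_B\,(\phi_B-\tilde g).$$
By convexity and (27), $|\nabla\phi|\le1-\lambda^{-1/7}\tau^{-C}+\tau^C\lambda^{-1/6}\le1$. On the rare event where $\tilde g$ is not admissible, take $\phi=0$ instead. Outside the transition layers we have $|\nabla\phi-\nabla\phi_B|\le2\lambda^{-1/7}$, and the layers contribute negligibly. ∎
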